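# Bounding the Scope of Graph Neural Networks for Two-Class Homophilic Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A decoupled Graph Neural Network (GNN) predicts the label of a node from a small subgraph, called its scope. We bound the accuracy lost by this restriction when the labels are binary and homophilic. Here *homophilic* means that the labels form a log-supermodular Markov random field. The graph, its degrees and the interaction strengths are arbitrary.

Take as scope the $K$ nodes within $R$ hops whose labels have the largest covariance with the target label. Suppose the features are independent given the labels and satisfy a moment bound on their likelihood ratios. Then, for **every** target node, the excess squared risk over the full-graph Bayes predictor, integrated over a uniform class bias, is $O(1/R+1/\log K)$. Both terms are optimal, and the statement fails without homophily. For arbitrary feature distributions, including exact training labels, it holds on average over nodes and over any unit interval of biases, up to a factor $\log\log K$.

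This scope and its predictor depend on the whole label distribution. For pairwise models with bounded mean-square weighted degree and a random positive fraction of training labels, we also give an explicit algorithm that reads only its own scope. It is nearly Bayes optimal on average over nodes, at every bias, with a scope size independent of the graph size.

## 1 Introduction

GNNs on large graphs are commonly run on small neighborhoods. Zeng et al. [1] turned this practice into a design principle: extract a bounded-size subgraph around the target, and run a model of any depth on it. The principle rests on a hypothesis, namely that a few nearby nodes hold almost all the information about the target. Their support for it is experimental, together with a theorem on graph heuristics whose terms decay geometrically with distance [2].

Two obstacles stand in the way of a statistical proof.

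- *Dependence challenge.* Strongly interacting labels can be correlated across the whole graph, so correlation decay is unavailable.
- *Width challenge.* Even a 1-hop neighborhood can be huge. Many neighbors, each nearly useless alone, may jointly reveal the label.

Existing guarantees for local prediction typically assume weak interactions or a locally tree-like random graph (Section 4). We show that the *sign* of the dependence can replace these assumptions.

**A statistical view of the scope.** We compare the best predictor that reads only the scope with the best predictor that reads the full graph. The gap between their risks is the loss that no amount of model depth can recover.

**Homophily bounds the scope.** For two homophilic classes, the gap at node $v$ is controlled by one number, the susceptibility $\chi_v$. This is the sum of the covariances between the label of $v$ and all labels. Under a moment bound on the features, a scope of depth $R$ built from $K$ nodes has gap $O(\chi_v/R+\chi_v/\log K)$.

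The susceptibility can be arbitrarily large. However, it is the derivative of a probability with respect to the class bias, so its integral over the bias is exactly one. The integrated bound therefore contains no parameter of the graph or of the label distribution. Trees attain both of its terms.

**Computing on the scope alone.** The preceding result says which features to read, but it lets the predictor know the label distribution. Computing the prediction from local parameters is a separate problem. We show that exact inference on the induced $R$-hop subgraph can fail for every $R$. We then give a local algorithm that succeeds on average over nodes. It applies to pairwise models with bounded mean-square weighted degree and randomly revealed labels.

## 2 Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph with $n$ nodes. The labels $\sigma\in\{0,1\}^{\mathcal V}$ follow a strictly positive distribution $\mu$ that is Markov with respect to $\mathcal G$. That is, two node sets are conditionally independent given the labels on any set that separates them. Every positive distribution is Markov with respect to the complete graph.

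**Definition 2.1** (Homophily). The distribution $\mu$ is *homophilic* if
$$\mu(\sigma\vee\sigma')\,\mu(\sigma\wedge\sigma')\ge\mu(\sigma)\,\mu(\sigma')\quad\text{for all }\sigma,\sigma',$$
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.

This is log-supermodularity, also called the FKG lattice condition [3]. It is stronger than a high fraction of same-label edges. It permits higher-order interactions, and it holds for every *pairwise homophilic model*
$$\mu(\sigma)\propto\exp\Big(\sum_v b_v\sigma_v-\sum_{uv\in\mathcal E}J_{uv}|\sigma_u-\sigma_v|\Big),\qquad J_{uv}\ge0,\quad b_v\in\mathbb R.\tag{1}$$

Given $\sigma$, each node $w$ independently receives a feature $X_w$ with density $q_w(\cdot\mid\sigma_w)$. The densities may differ between nodes, and a training label counts as part of the feature. Define
$$\ell_w=\log\frac{q_w(X_w\mid1)}{q_w(X_w\mid0)},\qquad \Lambda^2=\max_{w,y}\ \mathbb E\big[e^{2|\ell_w|}\mid\sigma_w=y\big]\in[1,\infty].$$
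For Gaussian features $N(\pm m,I)$ in any dimension, $\Lambda$ depends only on $\|m\|$. For labels flipped with probability $\eta\le 1/2$, we have $\Lambda\le1/\eta$. Exact labels have $\Lambda=\infty$.

**Definition 2.2** (Excess risk of a scope). For a target $v$ and a node set $S$, let
$$\mathrm{Ex}_v(S)=\mathbb E\big(\mathbb E[\sigma_v\mid X]-\mathbb E[\sigma_v\mid X_S]\big)^2.$$

This is the optimal squared risk given $X_S$ minus the optimal squared risk given $X$. The corresponding gap in classification error is at most $2\sqrt{\mathrm{Ex}_v(S)}$.

**Definition 2.3** (Susceptibility and class bias). Let $\chi_v=\sum_w\mathrm{Cov}(\sigma_v,\sigma_w)$ and $\bar\chi=\frac1n\sum_v\chi_v$. For a *class bias* $h\in\mathbb R$, let $\mu_h(\sigma)\propto\mu(\sigma)e^{h\sum_w\sigma_w}$.

The bias preserves homophily and the Markov property. In (1) it adds $h$ to every $b_v$. A superscript $h$ marks quantities computed under $\mu_h$. The letters $c$ and $C$ denote positive absolute constants.

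## 3 Bounding the Scope

Fix integers $R\ge1$ and $K\ge2$. The *covariance extractor* returns the set $S_v$ of the $K$ nodes $w$ within $R$ hops of $v$ that have the largest $\mathrm{Cov}(\sigma_v,\sigma_w)$. If there are fewer than $K$ such nodes, it returns all of them. Adding shortest paths to $v$ gives a connected subgraph of depth at most $R$ with at most $KR+1$ nodes, and can only lower the excess risk.

The extractor reads no features. It is the analogue of the Personalized PageRank extractor of [1]: for a Gaussian field with precision matrix $D-\alpha A$, the covariances are proportional to degree-normalized PageRank scores.

Section 3.1 bounds its excess risk, Section 3.2 shows that the bounds are optimal, and Section 3.3 treats local computation. All proofs not given in the text are in Appendix A.

### 3.1 Sufficiency Analysis: Covariance Perspective

**Theorem 3.1.** *Let $\mu$ be homophilic and let $\Lambda<\infty$. For every node $v$,*
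$$\mathrm{Ex}_v(S_v)\le\chi_v\left(\frac1{R+1}+\frac{C\log(e\Lambda)}{\log K}\right).$$
*For the full $R$-hop neighborhood, the bound $\chi_v/(R+1)$ holds even if $\Lambda=\infty$.*

The first term handles the dependence challenge. Information from outside a ball must cross each of its $R+1$ spheres, and one sphere carries little covariance.

The second term handles the width challenge. We generate the features monotonically from independent bits, starting with the nodes of the scope. Homophily bounds the influence of each bit by a label covariance. Hypercontractivity then shows that the remaining bits matter little.

**Corollary 3.2.** *Under the same assumptions, for every node $v$,*
$$\int_{-\infty}^{\infty}\mathrm{Ex}^h_v(S^h_v)\,dh\le\frac1{R+1}+\frac{C\log(e\Lambda)}{\log K}.$$

*Proof.* We have $\chi_v^h=\frac{d}{dh}\mu_h(\sigma_v=1)$, so $\int\chi_v^h\,dh=1$. ∎

For example, take $R=\lceil2/(\varepsilon\delta)\rceil$ and $K=\lceil(e\Lambda)^{2C/(\varepsilon\delta)}\rceil$. Then $v$ has excess risk at most $\varepsilon$ outside a set of biases of total length $\delta$. The exceptional set may depend on $v$.

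Averaging over targets removes the condition on the features.

**Theorem 3.3.** *Let $\mu$ be homophilic, let the densities $q_w$ be arbitrary, and let $K\ge16$. Then*
$$\frac1n\sum_v\mathrm{Ex}_v(S_v)\le\frac{\bar\chi}{R+1}+C(1+\bar\chi)\frac{\log\log K}{\log K}.$$
*In particular, the left side, integrated over any unit interval of biases, is $O(1/R+\log\log K/\log K)$.*

This covers exact labels on any fixed training set.

### 3.2 Optimality Analysis: Lower Bound Perspective

**Theorem 3.4.** *The following lower bounds hold for pairwise homophilic models on trees with $\Lambda\le3$.*

1. *For every $R\ge1$, there are a model and a target for which every choice of scopes of depth $R$ has integrated excess risk at least $c/R$.*
2. *For every $K\ge2$, there are a model and a target for which every predictor that reads $K$ features has integrated excess risk at least $c/\log K$. The predictor may know $\mu_h$ and choose its reads adaptively.*

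*In both examples the excess risk at $h=0$ is at least $c$.*

Thus, for fixed $\Lambda\ge3$ and small $\varepsilon$, integrated excess risk $\varepsilon$ takes depth $\Theta(1/\varepsilon)$ and size $\exp\Theta(1/\varepsilon)$ in the worst case. The last sentence of the theorem shows that a guarantee for every node cannot also hold at every bias.

**Proposition 3.5.** *Without homophily, there are arbitrarily large label distributions, with $\Lambda\le C$, in which $\mathrm{Ex}_v^h(S)\ge c$ for every node $v$, every bias $h$ and every set $S$ with $|S|\le cn$.*

### 3.3 Subgraph Extraction Algorithm

We now require that extraction and prediction use only local parameters, and we fix the bias. Consider the model (1), and put
$$\beta_v=\sum_uJ_{uv},\qquad\beta^2=\frac1n\sum_v\beta_v^2.$$
Conditioning on features with finite likelihood ratios just adds $\ell_v$ to $b_v$, so we absorb them into $b$. Each node independently enters the training set $T$ with probability $t>0$, and $\sigma_T$ is revealed. The Bayes predictor is $p_v=\mathbb P(\sigma_v=1\mid T,\sigma_T)$.

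The obvious method keeps the terms of (1) that lie inside the $R$-hop subgraph and performs exact inference there. It can fail.

**Proposition 3.6.** *For every $R\ge1$, there is a model (1) on a 7-regular graph, with $\beta=700$, for which the following holds at every $t\le0.01$. The Bayes classifier has expected error rate below $0.02$. Exact inference on induced $R$-hop subgraphs has expected error rate above $0.47$.*

So the scope needs a computation of its own. Fix any total order on the nodes. Draw independent vectors $\xi,\xi^{(1)},\dots,\xi^{(k)}$ of i.i.d. standard logistic variables indexed by $\mathcal V$. For each round $j$ and node $v$, independently draw a neighbor $u_j(v)$, choosing $u$ with probability $J_{uv}/\beta_v$. All these values are drawn only when needed, and are then stored.

> **Algorithm** $\mathrm{Score}(v,j,\xi)$
>
> 1. If $v\in T$, return $+\infty$ when $\sigma_v=1$ and $-\infty$ when $\sigma_v=0$.
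> 2. If $j=0$ or $\beta_v=0$, return $b_v+\xi_v$.
> 3. Let $\xi'$ equal $\xi$ on nodes $\le v$ and $\xi^{(j)}$ on nodes $>v$.
> 4. Compute $x=\mathrm{Score}(v,j-1,\xi)$ and $x'=\mathrm{Score}(u_j(v),j-1,\xi')$.
> 5. Return $\big(1-\frac1j\big)x+\frac1j\big(b_v+\xi_v-\beta_v\,\mathrm{sgn}(x-x')\big)$.

Run $\mathrm{Score}(v,k,\xi)$ independently $k$ times, and let $\hat p_v$ be the fraction of positive results. The scope is the set of visited nodes.

**Theorem 3.7.** *For every pairwise homophilic model, every $t\in(0,1]$ and every $k\ge1$, the scope is connected, has depth at most $k$, and has at most $k2^k$ nodes. Moreover,*
$$\frac1n\sum_v\mathbb E(\hat p_v-p_v)^2\le12\Big(\frac{\beta^2}{t^2k}\Big)^{1/3}+\frac1{4k}.$$

The degrees may be unbounded, and the model may sit exactly at a phase transition. The algorithm solves a convex problem whose solution has the sign pattern of an exact posterior sample. The random training labels keep most coordinates of that solution away from zero.

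**Remark on training labels.** Random labels can also replace the integration over the bias in Section 3.1. Put $M=\sum_v\sigma_v$. Then
$$\mathbb E\,\mathrm{Var}(M\mid T,\sigma_T)\le\mathbb E\Big(M-\tfrac1t\sum_{v\in T}\sigma_v\Big)^2\le \frac nt.$$
Theorem 3.3 therefore holds in expectation with $1/t$ in place of $\bar\chi$, at every bias, if the extractor and predictor may depend on $(T,\sigma_T)$.

**Remark on architectures.** Our results concern the information in a scope and one way to compute with it. They do not assert that a particular GNN architecture learns these predictors.

## 4 Related Work

**Local prediction on random graphs.** Kanade, Mossel and Schramm [4] and Mossel and Xu [5] study when local algorithms are optimal in block models with side information. Yu and Polyanskiy [6] prove the underlying uniqueness result on trees for two symmetric classes. Baranwal et al. [7] identify the optimal local classifier in the sparse contextual block model, and Baranwal [8] studies the value of additional hops there. These analyses use locally tree-like structure, whereas ours hold on every graph. The label models differ, so our theorems do not imply theirs.

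**Correlation decay and monotone systems.** Correlation decay gives local inference in uniqueness regimes [9]. For ferromagnets, the link between uniqueness and differentiability in the field is classical [10], and Corollary 3.2 follows that idea. Rebeschini and van Handel [11] study qualitatively when mixing survives conditioning on observations, including in monotone systems. Our depth bound uses a covariance comparison of the type introduced by Newman [12].

**Juntas.** Friedgut [13] proved that functions of small total influence on the uniform cube are close to functions of few coordinates. Graham and Grimmett [14] transferred influence inequalities to monotone measures by sequential sampling. Koehler et al. [15] obtain influence theorems for measures with a log-Sobolev inequality. Our size bound combines Friedgut's argument with the encoding of [14]. To our knowledge, the resulting bound on Bayes risk, which needs no mixing assumption, and its optimality are new.

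**Perturbation and convex optimization.** The proof of Theorem 3.7 builds on three known ideas: the sequential perturbation identity of Hazan and Jaakkola [16], the correspondence between total variation minimization and minimum cuts [17], and recursive evaluation of stochastic gradient iterates in multistage programs [18].

## 5 Conclusion

For two homophilic classes, a bounded scope is nearly sufficient on every graph at most class biases. Under a moment bound on the features, the integrated excess risk at each node is $O(1/R+1/\log K)$, and both terms are optimal. For pairwise models with bounded $\beta$ and random training labels, a local algorithm is nearly optimal on average at every bias.

We have not shown that the rates in Theorem 3.7 are optimal. Extending that theorem to all homophilic distributions remains open, as does the case of more than two classes.

## Appendix A: Proofs

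We use two standard inequalities.

- **FKG** [3]. Under a log-supermodular distribution, possibly with zeros, increasing functions have nonnegative covariance. The same holds for increasing functions of independent real variables.
- **Hypercontractivity** [19]. A function $g$ of independent fair bits satisfies $\sum_A3^{-|A|}\hat g(A)^2\le\|g\|_{4/3}^2$, where $\hat g(A)$ are its Fourier coefficients.

### A.1 Proofs on Sufficiency

**Lemma A.1.** *Let $\mu$ be homophilic and let $S\subseteq\mathcal V$.*

1. *Given $X_S$, increasing functions of $\sigma$ have nonnegative covariance.*
2. *$\mathbb E[\sigma_v\mid X_S]$ is a nondecreasing function of $(\ell_w)_{w\in S}$.*
3. *$0\le\mathbb E\,\mathrm{Cov}(\sigma_v,\sigma_w\mid X_S)\le\mathrm{Cov}(\sigma_v,\sigma_w)$.*

*Proof.* The posterior is $\mu$ times one-node factors, so it is log-supermodular. This gives (1). The derivative of $\mathbb E[\sigma_v\mid X_S]$ in $\ell_w$ is a posterior covariance. This gives (2), with infinite values handled by continuity.

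The law of $\ell_w$ given $\sigma_w=1$ stochastically dominates its law given $\sigma_w=0$, because their density ratio $e^{\ell_w}$ is increasing. Hence, for bounded increasing functions $F,G$ of $\ell$, both $\mathbb E[F\mid\sigma]$ and $\mathbb E[G\mid\sigma]$ increase with $\sigma$. Applying FKG to each term gives
$$\mathrm{Cov}(F,G)=\mathbb E\,\mathrm{Cov}(F,G\mid\sigma)+\mathrm{Cov}\big(\mathbb E[F\mid\sigma],\mathbb E[G\mid\sigma]\big)\ge0.$$
Take $F=\mathbb E[\sigma_v\mid X_S]$ and $G=\mathbb E[\sigma_w\mid X_S]$. The law of total covariance gives (3). ∎

**Lemma A.2** (Depth). *Let $B_r$ be the set of nodes within $r$ hops of $v$. Then $\mathrm{Ex}_v(B_R)\le\chi_v/(R+1)$.*

*Proof.* Fix $0\le r\le R$. Let $A_r$ be the set of nodes at distance exactly $r$, and let $g=\mathbb E[\sigma_v\mid X]$. Then
$$\mathrm{Ex}_v(B_R)\le\mathrm{Ex}_v(B_r)=\mathbb E\,\mathrm{Cov}(\sigma_v,g\mid X_{B_r}).$$
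Given $X_{B_r}$ and $\sigma_{A_r}$, the label $\sigma_v$ is independent of the features outside $B_r$. We may therefore replace $g$ in the covariance by $F=\mathbb E[g\mid X_{B_r},\sigma_{A_r}]$.

Since $F\in[0,1]$, the function $\sum_{u\in A_r}\sigma_u-F$ is increasing in $\sigma$ for each value of $X_{B_r}$. Parts (1) and (3) of Lemma A.1 give
$$\mathrm{Ex}_v(B_R)\le\sum_{u\in A_r}\mathbb E\,\mathrm{Cov}(\sigma_v,\sigma_u\mid X_{B_r})\le\sum_{u\in A_r}\mathrm{Cov}(\sigma_v,\sigma_u).$$
Now average over $r$. The spheres are disjoint and all covariances are nonnegative. ∎

The next lemma is Friedgut's argument [13], in the form we need.

**Lemma A.3.** *Let $f\in[0,1]$ be a function of countably many independent fair bits. Let $a_b$ be the expected absolute change in $f$ when bit $b$ is flipped, and let $I=\sum_ba_b$. Suppose $a_b\le\tau$ for every $b$ outside a set $Q$. Then, for every $d>0$,*
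$$\mathbb E\big(f-\mathbb E[f\mid\text{bits in }Q]\big)^2\le I\big(1/d+3^d\sqrt\tau\big).$$

*Proof.* Let $D_bf=\frac12(f|_{b=1}-f|_{b=0})$. The left side equals $\sum_{A\not\subseteq Q}\hat f(A)^2$. Since
$$\sum_A|A|\hat f(A)^2=\sum_b\|D_bf\|_2^2\le I,$$
the sets with $|A|>d$ contribute at most $I/d$. By hypercontractivity and $|D_bf|\le1$, the other sets contribute at most
$$3^d\sum_{b\notin Q}\|D_bf\|_{4/3}^2\le3^d\sum_{b\notin Q}a_b^{3/2}\le3^d\sqrt\tau\,I.\qquad∎$$

**Proof of Theorem 3.1.** By orthogonality of nested conditional expectations,
$$\mathrm{Ex}_v(S_v)=\mathrm{Ex}_v(B_R)+\mathbb E\big(\mathbb E[\sigma_v\mid X_{B_R}]-\mathbb E[\sigma_v\mid X_{S_v}]\big)^2.\tag{2}$$
Lemma A.2 bounds the first term. For the second, we may assume $\chi_v\le\sqrt K$, since otherwise $\chi_v/\log K\ge1$.

*Monotone encoding.* Number the nodes of $B_R$ as $1,\dots,N$, with $S_v$ first. Given $\ell_{<i}$, the law of $\ell_i$ is a mixture of its two class-conditional laws. The weight of class 1 is $\pi_i=\mathbb P(\sigma_i=1\mid\ell_{<i})$. Generate $\ell_i$ as the $U_i$-quantile of this mixture, where the $U_i$ are independent and uniform on $(0,1)$.

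The mixture increases stochastically with $\pi_i$, and $\pi_i$ increases with $\ell_{<i}$. By induction, $\ell$ is nondecreasing in $U$. Therefore
$$f(U)=\mathbb E[\sigma_v\mid\ell_1,\dots,\ell_N]$$
is nondecreasing as well. By construction, $\mathbb E[f\mid U_{\le i}]=\mathbb E[\sigma_v\mid\ell_{\le i}]$.

*One-step response.* Put $c_i=\mathrm{Cov}(\sigma_v,\sigma_i\mid\ell_{<i})\ge0$. Bayes' rule gives
$$\mathbb E[f\mid U_{\le i}]-\mathbb E[f\mid U_{<i}]=c_i\,\rho_i(U_i),\qquad\rho_i=\frac{e^{\ell_i}-1}{1-\pi_i+\pi_ie^{\ell_i}}.$$
For fixed $U_{<i}$, the function $\rho_i$ has three properties:

- It is nondecreasing in $U_i$.
- $\int_0^1|\rho_i|=\int|q_i(\cdot\mid1)-q_i(\cdot\mid0)|\le2$.
- $\int_0^1\rho_i^2\le\Lambda^2$, because $|\rho_i|\le e^{|\ell_i|}$.

*Influences.* Regard $f$ as a function of the binary digits of the $U_i$. Let $\epsilon_j(u)=+1$ if the $j$-th digit of $u$ is 1, and $\epsilon_j(u)=-1$ otherwise. Since $f$ is monotone, the influence of digit $j$ of $U_i$ is
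$$a_{ij}=2\,\mathbb E[f\,\epsilon_j(U_i)]=2\,\mathbb E\Big[c_i\int_0^1\rho_i\epsilon_j\Big].$$
Let $\delta=2^{-j}$, and pair each $u$ whose $j$-th digit is 0 with $u+\delta$. Monotonicity and Cauchy–Schwarz give
$$\int_0^1\rho_i\epsilon_j\le\int_0^{1-\delta}\big(\rho_i(u+\delta)-\rho_i(u)\big)\,du=\int_{1-\delta}^1\rho_i-\int_0^\delta\rho_i\le\Lambda\sqrt{2\delta}.$$
The same integral is also at most 2. By Lemma A.1(3),
$$a_{ij}\le2\,\mathrm{Cov}(\sigma_v,\sigma_i)\min\big\{2,\ \Lambda2^{(1-j)/2}\big\}.$$
Summing over $i$ and $j$ gives $I\le C\chi_v\log(e\Lambda)$. For $i\notin S_v$, the choice of $S_v$ gives $\mathrm{Cov}(\sigma_v,\sigma_i)\le\chi_v/K$. Hence $a_{ij}\le4K^{-1/2}$ for these nodes.

*Conclusion.* Let $Q$ consist of the digits of the $U_i$ with $i\in S_v$. These nodes come first, so $\mathbb E[f\mid\text{bits in }Q]=\mathbb E[\sigma_v\mid\ell_{S_v}]$. Apply Lemma A.3 with $3^d=K^{1/8}$. The second term of (2) is at most
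$$I\Big(\frac{8\log3}{\log K}+2K^{-1/8}\Big)\le\frac{C\chi_v\log(e\Lambda)}{\log K}.\qquad∎$$

**Proof of Theorem 3.3.** Let $\eta=(\log K)^{-2}$. Form $X'$ by independently replacing each $X_w$, with probability $\eta$, by a fresh draw from $\frac12\big(q_w(\cdot\mid0)+q_w(\cdot\mid1)\big)$. The features $X'$ have $\Lambda\le2/\eta$.

The set $S_v$ is unchanged, and $X'_{S_v}$ can be simulated from $X_{S_v}$. Therefore $\mathrm{Ex}_v(S_v)$ is at most the bound of Theorem 3.1 for $X'$, plus
$$G_v=\mathbb E\big(\mathbb E[\sigma_v\mid X,X']-\mathbb E[\sigma_v\mid X']\big)^2.$$

Number the nodes $1,\dots,n$, and let $\mathcal F_i$ be generated by $X',X_1,\dots,X_i$. Put $\Delta_i=\mathbb E[\sigma_i\mid\mathcal F_i]-\mathbb E[\sigma_i\mid\mathcal F_{i-1}]$. Given $\sigma_i$ and $\mathcal F_{i-1}$, the feature $X_i$ is independent of the other labels. So the $i$-th increment of $\mathbb E[\sigma_v\mid\mathcal F_i]$ is $r_{vi}\Delta_i$, where
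$$r_{vi}=\mathbb E[\sigma_v\mid\mathcal F_{i-1},\sigma_i=1]-\mathbb E[\sigma_v\mid\mathcal F_{i-1},\sigma_i=0].$$
By FKG, $r_{vi}\in[0,1]$.

With $M=\sum_v\sigma_v$, the sum $\sum_vr_{vi}\Delta_i$ is the $i$-th increment of $\mathbb E[M\mid\mathcal F_i]$. Using $r_{vi}^2\le r_{vi}$ and Cauchy–Schwarz,
$$\sum_vG_v\le\sum_i\mathbb E\Big[\Big(\sum_vr_{vi}\Delta_i\Big)\Delta_i\Big]\le\Big(\mathrm{Var}(M)\sum_i\mathbb E\Delta_i^2\Big)^{1/2}.$$

Write $\mathbb E[\sigma_i\mid\mathcal F_i]$ as a $[0,1]$-valued function of $X_i$ and the earlier information. Substituting $X_i'$ for $X_i$ gives an $\mathcal F_{i-1}$-measurable variable that differs from it with probability at most $\eta$. Conditional expectation is the best approximation in mean square, so $\mathbb E\Delta_i^2\le\eta$.

Since $\mathrm{Var}(M)=n\bar\chi$, we obtain
$$\frac1n\sum_vG_v\le\sqrt{\eta\bar\chi}\le\frac{1+\bar\chi}{\log K}.$$
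Together with $\log(2e/\eta)\le C\log\log K$, this proves the bound. The final assertion follows from $\int\bar\chi^h\,dh=1$. ∎

### A.2 Proofs on Optimality

**Proof of Theorem 3.4.** We use hard constraints of the forms $\sigma_u=\sigma_w$ and $\sigma_u\le\sigma_w$. They are limits, as $J\to\infty$, of the penalties $J|\sigma_u-\sigma_w|$ and $J\sigma_u(1-\sigma_w)$, both of which fit (1). The convergence is in total variation, uniformly for $|h|\le1$. The risk of any $[0,1]$-valued predictor changes by at most that distance. So the bounds below persist for large finite $J$.

For any event $E$ determined by the features, Cauchy–Schwarz gives
$$\mathrm{Var}\big(\mathbb E[\sigma_v\mid X]\big)\ge\mathrm{Cov}(\sigma_v,1_E)^2.\tag{3}$$

*Part 1.* Take a path with $R+2$ nodes and endpoint $v$. Force all labels to be equal, and give the two values equal weight. The far endpoint shows its label flipped with probability $1/4$. All other features are constant.

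For $|h|\le1/(R+2)$, we have $\mathrm{Var}(\sigma_v)\ge c$. The informative feature has covariance $\mathrm{Var}(\sigma_v)/2$ with $\sigma_v$, while a scope of depth $R$ sees no information. By (3), the excess risk is at least a positive constant throughout this interval.

*Part 2.* Attach $m\ge16$ paths to $v$, each with $w=\lceil16\log m\rceil$ nodes. Force path $i$ to have a common label $z_i\le\sigma_v$, and give each allowed configuration the weight $m^{-\sum_iz_i}$. Each path node shows its label flipped with probability $1/4$. The feature of $v$ is constant.

Let $|h|\le1/w$, and put $a=e^{wh}/m\in[1/(em),e/m]$. The odds of $\sigma_v=1$ are $e^h(1+a)^m\in[e^{-1},e^{1+e}]$, so $\mathrm{Var}(\sigma_v)\ge c$. Given $\sigma_v=0$, all $z_i$ vanish. Given $\sigma_v=1$, they are independent with mean $a/(1+a)$, and at least one equals 1 with probability $1-(1+a)^{-m}\ge1/4$.

By Hoeffding's inequality, majority votes recover all the $z_i$ except with probability $me^{-w/8}\le1/m$. Let $E$ be the event that some vote returns 1. Then
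$$\mathbb P(E\mid\sigma_v=1)-\mathbb P(E\mid\sigma_v=0)\ge\frac14-\frac2m\ge\frac18.$$
By (3), $\mathrm{Var}(\mathbb E[\sigma_v\mid X])\ge c_0$ for an absolute constant $c_0>0$.

Now let $Y$ be the transcript of $K$ adaptive reads. Couple the cases $\sigma_v=0$ and $\sigma_v=1$ by using the same flips and the same internal randomness. The first run touches at most $K$ paths. The second run is identical unless one of those paths has $z_i=1$. The two laws of $Y$ are thus within total variation distance $eK/m$, and
$$\mathrm{Var}\big(\mathbb E[\sigma_v\mid Y]\big)=\mathrm{Cov}\big(\sigma_v,\mathbb E[\sigma_v\mid Y]\big)\le eK/m.$$
Choose $m=\lceil CK\rceil$ with $C$ large. The excess risk is then at least $c_0/2$ on an interval of length $2/w\ge c/\log K$. ∎

**Proof of Proposition 3.5.** By the Gilbert–Varshamov argument, there is $\delta>0$ with the following property. For all large $m$, some binary linear code of length $m$ has minimum distance and dual distance both above $\delta m$.

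Label $n=2m$ nodes by a uniform codeword and its complement. The sum of the labels is constant, so the bias has no effect. Let each feature be the label flipped with probability $\delta/4$.

Nearest-codeword decoding recovers all labels with probability $1-o(1)$. On the other hand, any $\lfloor\delta m\rfloor$ coordinates of the codeword are independent and uniform. In a scope with fewer than $\lfloor\delta m\rfloor$ nodes, only the features of $v$ and its complement therefore carry information about $\sigma_v$. These two noisy bits leave a constant squared risk. ∎

### A.3 Proofs on Local Computation

**Proof of Proposition 3.6.** Take a 7-regular bipartite graph of girth greater than $2R+1$. Put $\lambda=100$ and $J_{uv}=\lambda$. Set $b_v=2\lambda$ on the left side and $b_v=-\lambda$ on the right side.

Consider a labeling with $x$ zeros on the left and $y$ zeros on the right. It has at least $7|y-x|$ disagreeing edges. Its log-weight is therefore below that of the all-one labeling by at least
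$$\lambda\big(2x-y+7|y-x|\big)\ge\lambda(x+y)/2.$$
The expected deficit is at most the entropy of $\mu$, which is at most $n\log2$. So the expected fraction of zeros is at most $2\log2/\lambda<0.014$. This bounds the Bayes error.

For half of the targets, the induced $R$-hop subgraph is a tree whose leaves lie on the right. Call a node of this tree *quiet* if it is outside $T$ and at most one of its children is not quiet. If each child fails to be quiet with probability at most $2t$, then the parent fails with probability at most $t+\binom72(2t)^2\le2t$. By induction, the root is quiet with probability at least $0.98$.

We claim that a quiet node has log-odds at most $-\lambda$ in its own subtree. This holds at the leaves. A child with log-odds $L$ contributes
$$\log\frac{e^L+e^{-\lambda}}{e^{L-\lambda}+1}$$
to the log-odds of its parent. This contribution is always at most $\lambda$, and it is at most $-\lambda+\log2$ when $L\le-\lambda$. A quiet internal node has at least five quiet children. Its log-odds are therefore at most $3\lambda+5(-\lambda+\log2)\le-\lambda$, which proves the claim.

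Thus subgraph inference predicts 0 on an expected fraction of at least $0.49$ of the nodes. Its error exceeds $0.49-0.014>0.47$. ∎

We turn to Theorem 3.7. Fix $(T,\sigma_T)$, and let $W=\mathcal V\setminus T$. For $v\in W$ and $x\in\mathbb R^W$, define
$$a_v=b_v+\sum_{u\in T}J_{uv}(2\sigma_u-1),\qquad\mathrm{TV}(x)=\sum_{uv\in\mathcal E:\ u,v\in W}J_{uv}|x_u-x_v|.$$
Let $\nu_s(z)\propto\exp\big(\langle a+s\mathbf 1,z\rangle-\mathrm{TV}(z)\big)$ on $\{0,1\}^W$, and let $m_v(s)=\nu_s(z_v=1)$. The posterior is $\nu_0$, so $p_v=m_v(0)$.

Let $\mathcal H$ be the Hilbert space of families $\theta=(\theta_v)_{v\in W}$ in which each $\theta_v$ is a square-integrable function of $\xi_{\le v}$. Its norm is $\|\theta\|^2=\sum_v\mathbb E_\xi\theta_v^2$. Only the coordinates of $\xi$ in $W$ are used. On $\mathcal H$, define the 1-strongly convex function
$$\Phi(\theta)=\tfrac12\|\theta-a-\xi\|^2+\mathbb E_\xi\mathrm{TV}(\theta).$$

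**Lemma A.4.** *$\Phi$ has a minimizer $\theta^*$ with $\mathbb P_\xi(\theta^*_v>-s)=m_v(s)$ for all $v$ and $s$.*

*Proof.* For $\{0,1\}$-valued $z\in\mathcal H$, put
$$V_s(z)=\mathbb E_\xi\big[\langle a+s\mathbf 1+\xi,z\rangle-\mathrm{TV}(z)\big].$$
Number $W$ in the fixed order. Let $F_i(z_{\le i})$ be the logarithm of the total unnormalized $\nu_s$-weight of the completions of $z_{\le i}$. A logistic variable satisfies $\mathbb E\max\{A,B+\xi_i\}=\log(e^A+e^B)$. Since $z_{<i}$ is independent of $\xi_i$,
$$\mathbb E\big[F_i(z_{\le i})+\xi_iz_i\big]\le\mathbb E F_{i-1}(z_{<i}).$$
Equality holds at every step for the rule
$$z^s_i=\mathbf 1\big\{\xi_i+\mathrm{logit}\,\nu_s(z_i=1\mid z^s_{<i})>0\big\}.$$
Summing over $i$ shows that $z^s$ maximizes $V_s$. By construction, $z^s$ has law $\nu_s$.

By FKG, the conditional logit increases with $s$ and with the earlier labels. Hence $z^s$ is nondecreasing in $s$. Define $\theta^*_v=-\inf\{s:z_v^s=1\}$. The logit is within $\beta_v$ of $a_v+s$, so $|\theta_v^*-a_v-\xi_v|\le\beta_v$, and $\theta^*\in\mathcal H$.

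For each $\xi$, we have $z^s=\mathbf 1\{\theta^*>-s\}$ except at finitely many $s$. This gives the probability formula for almost every $s$. Monotonicity and the continuity of $m_v$ extend it to every $s$.

Finally, use the identities
$$\tfrac12(x-y)^2-\tfrac12(x'-y)^2=\int(r-y)\big(\mathbf 1_{x>r}-\mathbf 1_{x'>r}\big)\,dr,\qquad|x-x'|=\int\big|\mathbf 1_{x>r}-\mathbf 1_{x'>r}\big|\,dr.$$
For every $\theta\in\mathcal H$, they give
$$\Phi(\theta)-\Phi(\theta^*)=\int\big[V_{-r}(z^{-r})-V_{-r}(\mathbf 1\{\theta>r\})\big]\,dr\ge0.\qquad∎$$

**Lemma A.5.** *Let $\theta_v^j(\xi)=\mathrm{Score}(v,j,\xi)$. Then $\mathbb E\|\theta^k-\theta^*\|^2\le4\beta^2n/k$.*

*Proof.* For fixed sampled neighbors and auxiliary vectors, induction shows that $\theta^j\in\mathcal H$ and $|\theta_v^j-b_v-\xi_v|\le\beta_v$. Write step 5 as
$$\theta^j=\theta^{j-1}-\tfrac1j\big(\theta^{j-1}-g^j\big),$$
where $g^j$ is the second bracket in that step. Then $\|\theta^{j-1}-g^j\|^2\le4\beta^2n$.

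Average $g^j$ over the draws of round $j$. Neighbors in $T$ turn $b_v$ into $a_v$, and resampling the coordinates after $v$ takes a conditional expectation. The mean is therefore $a+\xi-D(\theta^{j-1})$, where
$$D_v(\theta)=\sum_{u\in W}J_{uv}\,\mathbb E_\xi\big[\mathrm{sgn}(\theta_v-\theta_u)\mid\xi_{\le v}\big].$$
For every $\phi\in\mathcal H$,
$$\langle D(\theta),\phi\rangle=\mathbb E_\xi\sum_{uv\in\mathcal E:\ u,v\in W}J_{uv}\,\mathrm{sgn}(\theta_v-\theta_u)(\phi_v-\phi_u)\le\mathbb E_\xi\mathrm{TV}(\phi),$$
with equality at $\phi=\theta$. Thus $\theta^{j-1}-g^j$ is an unbiased estimate of a subgradient of $\Phi$ at $\theta^{j-1}$.

By strong convexity, the inner product of that subgradient with $\theta^{j-1}-\theta^*$ is at least $\|\theta^{j-1}-\theta^*\|^2$. The errors $e_j=\mathbb E\|\theta^j-\theta^*\|^2$ therefore satisfy
$$e_j\le(1-2/j)\,e_{j-1}+4\beta^2n/j^2.$$
This gives $e_1\le4\beta^2n$, and induction gives $e_j\le4\beta^2n/j$. ∎

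**Lemma A.6.** *Averaging also over $(T,\sigma_T)$, we have $\sum_v\mathbb P(v\in W,\ |\theta^*_v|\le s)\le8sn/t$ for every $s>0$.*

*Proof.* We may assume $2s\le t$, since otherwise the bound exceeds $n$. Put
$$Z=\sum_{v\in\mathcal V}\sigma_v\big(1-\mathbf 1_{v\in T}/t\big),\qquad L(r)=\log\mathbb E\big[e^{rZ}\mid T,\sigma_T\big].$$
Given $(T,\sigma_T)$, the variable $Z$ equals $\sum_{v\in W}\sigma_v$ plus a constant. By Lemma A.4, each $\theta_v^*$ has a continuous distribution, and
$$\sum_{v\in W}\mathbb P_\xi(|\theta_v^*|\le s)=\sum_{v\in W}\big(m_v(s)-m_v(-s)\big)=L'(s)-L'(-s)\le\frac{L(2s)+L(-2s)}s.$$
The last step uses the convexity of $L$ and $L(s)+L(-s)\ge2L(0)=0$.

Given $\sigma$, the terms of $Z$ are independent and centered. Each has absolute value and variance at most $1/t$. Jensen's inequality and the bound $e^x\le1+x+x^2$ for $|x|\le1$ give
$$\mathbb E L(\pm2s)\le\log\mathbb E e^{\pm2sZ}\le4s^2n/t.\qquad∎$$

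**Proof of Theorem 3.7.** Each call makes at most two recursive calls, one at the same node and one at a neighbor. This proves the claims about the scope.

If $|\theta_v^*|>s$ and $|\theta_v^k-\theta_v^*|\le s$, then the two scores have the same sign. Lemmas A.5 and A.6, with Markov's inequality, give
$$\frac1n\sum_v\mathbb P\big(v\in W,\ \mathbf 1\{\theta_v^k>0\}\ne\mathbf 1\{\theta_v^*>0\}\big)\le\frac{8s}t+\frac{4\beta^2}{ks^2}.$$
At $s=(\beta^2t/k)^{1/3}$, the right side equals $12\big(\beta^2/(t^2k)\big)^{1/3}$. If $\beta=0$, let $s\to0$.

By Lemma A.4, $p_v=\mathbb P_\xi(\theta_v^*>0)$ for $v\in W$. The last display therefore bounds the expected absolute bias of $\hat p_v$ given $(T,\sigma_T)$, averaged over nodes. It also bounds the average squared bias, since the bias is at most 1 in absolute value. The conditional variance of $\hat p_v$ is at most $1/(4k)$, and $\hat p_v=p_v$ for $v\in T$. Adding squared bias and variance completes the proof. ∎
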